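\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dom}{\mathsf{dom}\,}
\newcommand{\conv}{\mathsf{conv}\,}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{A Short Proof of the Optimal Linear Minimization Oracle Complexity of Active-Hull Methods under H\"older Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
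\maketitle

\begin{abstract}
Let $f$ be convex and $(M,\nu)$-H\"older smooth, and let $g$ be a convex function accessed through a linear minimization oracle (LMO). Zhao recently showed that, in high dimension, the optimal LMO complexity of active-hull methods for minimizing $f(Ay)+g(y)$ to accuracy $\varepsilon$ is of order $(M/\varepsilon)^{2/(1+\nu)}D^2$, where $D$ is the diameter of $A(\dom g)$, and that a single-loop first-order method attains it. We give a short, self-contained proof of this theorem. The convergence rate follows from one application of Jensen's inequality and one telescoping identity. The argument needs no dual solution, no bound on the dual iterates and no estimate of the constraint violation, and it gives smaller constants.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the composite problem
\begin{equation}
p^*:={\inf}_{y\in\R^n}\;\{p(y):=f(Ay)+g(y)\}. \tag{P}\label{eq:P}
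\end{equation}
Here $A:\R^n\to\R^m$ is linear, $g:\R^n\to\R\cup\{+\infty\}$ is proper, closed and convex, and $f:\R^m\to\R$ is convex and $(M,\nu)$-H\"older smooth, with $M>0$ and $\nu\in[0,1]$. The last condition means that, in the Euclidean norm,
\begin{equation}
f(z)\le f(x)+\ip{s}{z-x}+\frac{M}{1+\nu}\norm{z-x}^{1+\nu},\qquad\forall\,x,z\in\R^m,\ \ s\in\partial f(x).\label{eq:holder}
\end{equation}
We work under the two assumptions of Zhao~\cite{Zhao_26a}:
\begin{enumerate}[label=(A\arabic*)]
\item A \emph{linear minimization oracle} (LMO) returns, for each $c\in\R^n$, a minimizer of $\ip{c}{\cdot}+g$.
\item The set $A(\dom g)$ has finite diameter $D$.
\end{enumerate}
We take $D>0$, since otherwise one LMO call solves~\eqref{eq:P}. An \emph{active-hull} (AH) method~\cite{Lan_13,Zhao_26a} starts from a given $y_0\in\dom g$, obtains $y_1,\ldots,y_K$ from $K$ LMO calls of its choice, and outputs some $\bar y_K\in\conv\{y_0,\ldots,y_K\}$. The output is \emph{$\varepsilon$-optimal} if $p(\bar y_K)-p^*<\varepsilon$, and the LMO complexity is the number of calls needed to guarantee this.

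For $\nu=0$ and $\nu=1$, lower bounds on this complexity go back to Lan~\cite{Lan_13}. The Frank-Wolfe (FW) method~\cite{Frank_56,Jaggi_13} matches the bound for $\nu=1$. For $\nu=0$ and $g$ an indicator function, matching methods were given by Thekumparampil et al.~\cite{Theku_20} and by Asgari and Neely~\cite{Asgari_22}. For $\nu\in(0,1)$, the FW method uses $O(\varepsilon^{-1/\nu})$ calls~\cite{Nest_18}, and the sliding method of Ouyang and Squires~\cite{Ouyang_23} uses $O(\varepsilon^{-4/(1+3\nu)})$. Zhao~\cite{Zhao_26a} settled the whole range: when $n$ is large enough, the optimal LMO complexity of AH methods is
\begin{equation}
\Theta\Big(M^{\frac{2}{1+\nu}}D^2\varepsilon^{-\frac{2}{1+\nu}}\Big),\qquad\forall\,\nu\in[0,1],\label{eq:main}
\end{equation}
and it is attained by a single-loop first-order method that extends the one in~\cite{Asgari_22}.

Almost all of the work in~\eqref{eq:main} lies in the upper bound, for which we know of two proofs. The original one~\cite{Zhao_26a} introduces the constraint $x=Ay$ and a dual optimal solution. It derives rates for two Bregman divergences, for the dual iterates and for the averaged constraint violation, and then assembles these into a rate for $p$. The second~\cite{Zhao_26b}, written for $A=I$, restarts an inexact accelerated method on recentered Moreau envelopes, with two inner solvers. It also achieves the optimal number of subgradient evaluations, a further property that we do not pursue. Both proofs solve a relaxed problem and then pay to return to~\eqref{eq:P}, which raises a question:
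\begin{center}\em
Can the objective value at the output be bounded directly?
\end{center}

We show that it can. We keep the iteration of~\cite{Zhao_26a} and run it with the usual FW step sizes. The idea is to write $A\bar y_K$ as an average of points at which the quadratic upper models of $f$ all have the same gradient, namely the last dual iterate. Jensen's inequality then bounds $p(\bar y_K)$ by a sum that telescopes, and we obtain
\begin{equation}
p(\bar y_K)-p^*\le\frac{M}{1+\nu}\bigg(\frac{8D^2}{K+1}\bigg)^{\frac{1+\nu}{2}}.\label{eq:rate}
\end{equation}
Sections~\ref{sec:lower} and~\ref{sec:upper} contain a complete proof of~\eqref{eq:main}, and the new part is Section~\ref{sec:analysis}. Section~\ref{sec:original} is not needed for~\eqref{eq:main}. It shows that the same argument applies to the exact step sizes and weights of~\cite{Zhao_26a}.

\section{The Lower Bound}\label{sec:lower}

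The lower bound already has a short proof. We follow~\cite[Theorem~2.1]{Zhao_26a}, which adapts the sparsity argument of~\cite{Jaggi_13,Lan_13}. We also verify the smoothness of the hard instance, a fact quoted there from~\cite{Rodom_20}.

\begin{theorem}\label{thm:lower}
Let $\nu\in[0,1]$, $M,D>0$ and $n\ge4$. There is an instance of~\eqref{eq:P}, with $A=I$ and $g$ the indicator of a polytope, together with a starting point and an LMO, on which every AH method satisfies
\[
p(\bar y_K)-p^*\ge C_\nu MD^{1+\nu}(K+1)^{-\frac{1+\nu}{2}},\qquad\forall\,1\le K\le\lfloor n/2\rfloor-1,
\]
where $C_\nu:=(2^{(1+\nu)/2}-1)/(4+4\nu)$. Hence an $\varepsilon$-optimal output requires
\[
K+1>\min\big\{\lfloor n/2\rfloor,\ (C_\nu M/\varepsilon)^{\frac{2}{1+\nu}}D^2\big\}.
\]
\end{theorem}

\begin{proof}
Let $h:=\norm{\cdot}^{1+\nu}/(1+\nu)$. We claim that $\norm{s-s'}\le2^{1-\nu}\norm{x-x'}^\nu$ whenever $x\ne x'$, $s\in\partial h(x)$ and $s'\in\partial h(x')$. For $\nu=0$ this holds because $s$ and $s'$ lie in the unit ball. For $\nu>0$, write $x=au$ and $x'=bu'$ with $a,b\ge0$ and unit vectors $u,u'$. With $c:=\ip{u}{u'}$, the claim reads
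\[
a^{2\nu}+b^{2\nu}-2(ab)^\nu c\le4^{1-\nu}(a^2+b^2-2abc)^\nu.
\]
The left side is affine and the right side is concave in $c\in[-1,1]$, so it suffices to check $c=\pm1$. These cases follow from $|a^\nu-b^\nu|\le|a-b|^\nu$ and $a^\nu+b^\nu\le2^{1-\nu}(a+b)^\nu$. Integrating the claim along a segment shows that $f:=2^{\nu-1}Mh$ satisfies~\eqref{eq:holder}.

Let $g$ be the indicator of $\conv\{re_1,\ldots,re_n\}$, where the $e_i$ are the coordinate vectors and $r:=D/\sqrt2$. This simplex has diameter $D$. Let $y_0$ and all LMO answers be vertices. Then $\bar y_K$ has at most $K+1$ nonzero entries, which sum to $r$, so $\norm{\bar y_K}^2\ge r^2/(K+1)$. The barycenter has squared norm $r^2/n\le r^2/(2K+2)$. Therefore
\[
p(\bar y_K)-p^*\ge\frac{2^{\nu-1}M}{1+\nu}\Big(1-2^{-\frac{1+\nu}{2}}\Big)\Big(\frac{r^2}{K+1}\Big)^{\frac{1+\nu}{2}}=C_\nu MD^{1+\nu}(K+1)^{-\frac{1+\nu}{2}}.\qedhere
\]
\end{proof}

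\section{The Primal-Dual Method and a Direct Rate Analysis}\label{sec:upper}

\subsection{The Method}\label{sec:method}

Algorithm~\ref{algo:PD} is a single-loop AH method. Each iteration makes one LMO call and evaluates one subgradient.

\begin{algorithm}[ht]
\caption{The Primal-Dual Splitting Method of~\cite{Asgari_22,Zhao_26a} in Explicit Form}\label{algo:PD}
\begin{algorithmic}
\State {\bf Input}: $y_0\in\dom g$, $K\ge1$, $\eta>0$, step sizes $\gamma_k\in(0,1]$, weights $w_k\ge0$ with $\sum_{k=0}^{K-1}w_k=1$
\State {\bf Initialize}: $x_0=Ay_0$, $s_0\in\partial f(x_0)$ and $\lambda_0=s_0$
\For{$k=0,1,\ldots,K-1$}
\begin{align}
y_{k+1}&\in{\argmin}_{y\in\R^n}\;\ip{\lambda_k}{Ay}+g(y)\label{eq:y}\\
\lambda_{k+1}&=(1-\gamma_k)\lambda_k+\gamma_k\big(s_k+\eta(Ay_{k+1}-x_k)\big)\label{eq:lambda}\\
x_{k+1}&=x_k+(\lambda_{k+1}-s_k)/\eta,\qquad s_{k+1}\in\partial f(x_{k+1})\label{eq:x}
\end{align}
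\EndFor
\State {\bf Output}: $\bar y_K=\sum_{k=0}^{K-1}w_ky_{k+1}$
\end{algorithmic}
\end{algorithm}

When $\gamma_k<1$, put $\rho_k:=\eta\gamma_k/(1-\gamma_k)$. Then~\eqref{eq:lambda} and~\eqref{eq:x} are equivalent to
\begin{equation}
\eta x_k-s_k=\eta x_{k+1}-\lambda_{k+1}\qquad\text{and}\qquad\lambda_k+\rho_kAy_{k+1}=\lambda_{k+1}+\rho_kx_{k+1}.\label{eq:pair}
\end{equation}
The first equation is~\eqref{eq:x}, and substituting it into~\eqref{eq:lambda} gives the second. In~\cite[Algorithm~2]{Zhao_26a}, these are the optimality condition of the $x$-subproblem and the multiplier update, so the two iterations coincide.

\subsection{Convergence Rate Analysis}\label{sec:analysis}

As in~\cite{Zhao_26a}, we first assume only that the convex function $f$ has an inexact quadratic upper bound in the sense of~\cite{Dev_14}: for some $\delta\ge0$,
\begin{equation}
f(z)\le f(x)+\ip{s}{z-x}+\frac{\eta}{2}\norm{z-x}^2+\delta,\qquad\forall\,x,z\in\R^m,\ \ s\in\partial f(x).\label{eq:quad}
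\end{equation}
This includes the case where the bound holds with some $L\le\eta$ in place of $\eta$.

We compare $\bar y_K$ with an arbitrary point $y\in\dom g$, after two normalizations. Dividing $f$ and $g$ by $\eta$ divides $\eta,\delta,\rho_k,s_k,\lambda_k$ by $\eta$ and leaves $x_k,y_k$ unchanged. Replacing $f$ and $g$ by $f(\cdot+Ay)$ and $g(\cdot+y)$ translates $x_k,y_k$ and leaves $s_k,\lambda_k$ unchanged. We may thus assume that
\begin{equation}
\eta=1\quad\text{and}\quad y=0\in\dom g,\qquad\text{so that}\quad\norm{Ay_k}\le D,\quad\forall\,k\ge0.\label{eq:normal}
\end{equation}
Both lemmas below are about the quantity
\[
E_k:=2\ip{s_k}{x_k}-\norm{s_k}^2-2\ip{\lambda_k}{Ay_{k+1}}.
\]
The first bounds the objective gap by an average of the $E_k$ plus one square.

\begin{lemma}\label{lem:jensen}
Assume~\eqref{eq:quad} and~\eqref{eq:normal}, and let $\mu:=\sum_{k=0}^{K-1}w_k(s_k+Ay_{k+1}-x_k)$. Then
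\[
2\big(p(\bar y_K)-p(0)-\delta\big)\le\norm{\mu}^2+\sum_{k=0}^{K-1}w_kE_k.
\]
\end{lemma}

\begin{proof}
The points $z_k:=x_k+\mu-s_k$ satisfy $\sum_kw_kz_k=A\bar y_K$. By Jensen's inequality,
\[
p(\bar y_K)\le\textstyle\sum_kw_k\big(f(z_k)+g(y_{k+1})\big).
\]
By~\eqref{eq:quad}, the subgradient inequality and~\eqref{eq:y}, respectively,
\begin{align*}
f(z_k)&\le f(x_k)+\tfrac12\norm{\mu}^2-\tfrac12\norm{s_k}^2+\delta,\\
f(x_k)&\le f(0)+\ip{s_k}{x_k},\\
g(y_{k+1})&\le g(0)-\ip{\lambda_k}{Ay_{k+1}}.
\end{align*}
Their sum is $f(z_k)+g(y_{k+1})\le p(0)+\delta+\frac12(\norm{\mu}^2+E_k)$. Now average over $k$.
\end{proof}

The second lemma puts $E_k$ in telescoping form.

\begin{lemma}\label{lem:identity}
If $\eta=1$ and $\gamma_k<1$, then
\[
E_k=\norm{x_k}^2-(1+\rho_k)\norm{x_{k+1}}^2+\rho_k^{-1}\norm{\lambda_k}^2-(1+\rho_k^{-1})\norm{\lambda_{k+1}}^2+\rho_k\norm{Ay_{k+1}}^2.
\]
\end{lemma}

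\begin{proof}
By~\eqref{eq:pair},
\[
\norm{x_k-s_k}^2+\rho_k^{-1}\norm{\lambda_k+\rho_kAy_{k+1}}^2=\norm{x_{k+1}-\lambda_{k+1}}^2+\rho_k^{-1}\norm{\lambda_{k+1}+\rho_kx_{k+1}}^2.
\]
The left side expands to $\norm{x_k}^2+\rho_k^{-1}\norm{\lambda_k}^2+\rho_k\norm{Ay_{k+1}}^2-E_k$. On the right side the cross terms cancel, leaving $(1+\rho_k)\norm{x_{k+1}}^2+(1+\rho_k^{-1})\norm{\lambda_{k+1}}^2$.
\end{proof}

With the FW step sizes and weights, $\mu$ equals $\lambda_K$, and the end of the telescoping sum absorbs its square.

\begin{theorem}\label{thm:upper}
Let $f$ satisfy~\eqref{eq:quad}. With $\gamma_k=\frac{2}{k+2}$ and $w_k=\frac{2(k+1)}{K(K+1)}$, Algorithm~\ref{algo:PD} satisfies
\[
p(\bar y_K)-p^*\le\frac{4\eta D^2}{K+1}+\delta,\qquad\forall\,K\ge1.
\]
\end{theorem}

\begin{proof}
Normalize as in~\eqref{eq:normal}, and let
\[
\beta_k:=k(k+1)/2\qquad\text{and}\qquad V_k:=(k+1)\norm{x_k}^2+\beta_k\norm{\lambda_k}^2.
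\]
The update~\eqref{eq:lambda} reads $\beta_{k+1}\lambda_{k+1}=\beta_k\lambda_k+(k+1)(s_k+Ay_{k+1}-x_k)$. Since $\beta_0=0$ and $w_k=(k+1)/\beta_K$, summing gives $\mu=\lambda_K$.

For $k\ge1$ we have $\rho_k=2/k$, so $1\le(k+1)\rho_k\le4$. Multiplying Lemma~\ref{lem:identity} by $k+1$ therefore gives
\[
(k+1)E_k\le V_k-V_{k+1}+4D^2.
\]
For $k=0$ we have $\gamma_0=1$, so $x_1=Ay_1$ and $\lambda_1=s_0+x_1-x_0$. As $\lambda_0=s_0$, it follows that $E_0=\norm{x_1-x_0}^2-\norm{\lambda_1}^2$, and hence
\[
E_0+V_1=\norm{Ay_1-Ay_0}^2+2\norm{Ay_1}^2\le3D^2.
\]
Adding these bounds and using Lemma~\ref{lem:jensen}, we get
\[
K(K+1)\big(p(\bar y_K)-p(0)-\delta\big)\le\beta_K\norm{\lambda_K}^2-V_K+4KD^2\le4KD^2.
\]
Undo the normalization and take the supremum over $y\in\dom g$.
\end{proof}

It remains to pass from~\eqref{eq:holder} to~\eqref{eq:quad}, which is a standard step~\cite{Dev_14,Nest_15}.

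\begin{corollary}\label{cor:holder}
Let $f$ be $(M,\nu)$-H\"older smooth with $\nu\in[0,1]$. In Theorem~\ref{thm:upper}, take $\eta=Mr^{\nu-1}$, where $r:=D\sqrt{8/(K+1)}$. Then~\eqref{eq:rate} holds. In particular, $\bar y_K$ is $\varepsilon$-optimal for
\[
K=\Big\lceil8M^{\frac{2}{1+\nu}}D^2\varepsilon^{-\frac{2}{1+\nu}}\Big\rceil.
\]
\end{corollary}

\begin{proof}
The concave function $\tau\mapsto\tau^{(1+\nu)/2}$ lies below its tangent at $r^2$. Evaluating at $\tau=t^2$ gives
\[
\frac{M}{1+\nu}t^{1+\nu}\le\frac{M}{1+\nu}r^{1+\nu}+\frac{\eta}{2}(t^2-r^2),\qquad\forall\,t\ge0.
\]
So~\eqref{eq:quad} holds with $\delta=\frac{M}{1+\nu}r^{1+\nu}-\frac{\eta}{2}r^2\ge0$. The bound in Theorem~\ref{thm:upper} is then $\frac{\eta}{2}r^2+\delta=\frac{M}{1+\nu}r^{1+\nu}$.
\end{proof}

Theorem~\ref{thm:lower} and Corollary~\ref{cor:holder} together prove~\eqref{eq:main}.

\begin{remark}[Where the points $z_k$ come from]
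Let $q_k(z):=f(x_k)+\ip{s_k}{z-x_k}+\frac12\norm{z-x_k}^2$. Since $\nabla q_k(z_k)=\mu$ for every $k$, the points $z_k$ minimize $\sum_kw_kq_k(z_k)$ subject to $\sum_kw_kz_k=A\bar y_K$. Convexifying a family of upper paraboloids is a known device in smooth convex extension and interpolation; see~\cite[Theorem~2.4]{Azagra_18} and~\cite{Taylor_17}. Here it means that~\eqref{eq:quad} is used only inside a single average, so $\delta$ is paid once. The FW analysis uses~\eqref{eq:quad} between consecutive iterates, and its error term grows like $K\delta$~\cite{Freund_16}.
\end{remark}

\begin{remark}[Comparison with the earlier analyses]
Up to scaling, $V_k$ resembles the Lyapunov sequence of~\cite{Zhao_26a}, with the origin in place of the dual solution $\lambda^*$. The full first step also appears as the pre-start step of~\cite{Zhao_26b}. The difference lies in how the dual term is used. In~\cite{Zhao_26a}, an inexact co-coercivity inequality produces a contraction (Proposition~3.1). The resulting bounds on $\norm{\lambda_k-\lambda^*}$ control the constraint violation (Proposition~3.2), which in turn enters a decomposition of the gap (Lemma~3.3). In our proof the dual term cancels $\norm{\mu}^2$, and none of these three steps is needed. We also avoid the smoothing, restarts and inner solvers of~\cite{Zhao_26b}, and the Lipschitz continuity through which~\cite{Asgari_22} returns to the feasible set.
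\end{remark}

\section{The Original Step Sizes and Weights}\label{sec:original}

The parameters in~\cite{Zhao_26a} are $\rho_k=4\eta/(k+1)$ and $w_k\propto k+2$, and one of the rates there allows any initial pair $(x_0,\lambda_0)$. Lemmas~\ref{lem:jensen} and~\ref{lem:identity} do not depend on how $x_0$ and $\lambda_0$ are chosen, so they cover this setting as well. The main change is that $\mu$ becomes a combination of all the dual iterates.

\begin{prop}\label{prop:original}
Let $f$ satisfy~\eqref{eq:quad}. Run Algorithm~\ref{algo:PD} with $\gamma_k=\frac{4}{k+5}$ and $w_k=\frac{2(k+2)}{K(K+3)}$, from any $x_0,\lambda_0\in\R^m$ and $s_0\in\partial f(x_0)$. Let $y\in\dom g$, $\lambda\in\partial f(Ay)$ and $R:=\norm{\lambda_0-\lambda}^2+4\eta^2\norm{x_0-Ay}^2$. Then
\begin{equation}
p(\bar y_K)-p(y)\le\frac{3R}{K(K+3)\eta}+\frac{11\eta D^2}{K+3}+4\delta.\label{eq:orig1}
\end{equation}
If moreover $x_0=Ay_0$ and $\lambda_0\in\partial f(x_0)$, then
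\begin{equation}
p(\bar y_K)-p^*\le\frac{26\eta D^2}{K+3}+7\delta.\label{eq:orig2}
\end{equation}
\end{prop}

\begin{proof}
Normalize as in~\eqref{eq:normal}, so that $\rho_k=4/(k+1)$, and let $S:=K(K+3)/2$. By~\eqref{eq:lambda}, $s_k+Ay_{k+1}-x_k=(1+\rho_k^{-1})\lambda_{k+1}-\rho_k^{-1}\lambda_k$. Hence $S\mu=\sum_{k=0}^Kc_k\lambda_k$, where
\[
c_0=-\tfrac12,\qquad c_k=\tfrac{k+1}{2}\quad(0<k<K),\qquad c_K=\tfrac{(K+1)(K+4)}{4},\qquad\textstyle\sum_{k=0}^Kc_k=S.
\]
The same coefficients arise when we sum Lemma~\ref{lem:identity}. Since $1\le(k+2)\rho_k\le8$,
\[
\textstyle\sum_{k=0}^{K-1}(k+2)E_k\le2\norm{x_0}^2+8KD^2-\sum_{k=0}^Kc_k\norm{\lambda_k}^2.
\]
The expression $S\mu=\frac12(2\lambda_1-\lambda_0)+(c_1-1)\lambda_1+\sum_{k=2}^Kc_k\lambda_k$ has nonnegative coefficients with sum $S$. Also $\frac12\norm{2\lambda_1-\lambda_0}^2=\norm{\lambda_1}^2-\frac12\norm{\lambda_0}^2+\norm{\lambda_1-\lambda_0}^2$. By convexity, $S\norm{\mu}^2\le\sum_{k=0}^Kc_k\norm{\lambda_k}^2+\norm{\lambda_1-\lambda_0}^2$, and Lemma~\ref{lem:jensen} yields
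\begin{equation}
K(K+3)\big(p(\bar y_K)-p(0)-\delta\big)\le8KD^2+2\norm{x_0}^2+\norm{\lambda_1-\lambda_0}^2.\label{eq:orig3}
\end{equation}

To bound the last two terms, take any $s\in\partial f(x_0)$ and put $z:=x_0+\lambda-s$. Combine $f(z)\ge f(0)+\ip{\lambda}{z}$ with~\eqref{eq:quad} based at $x_0$, and then use~\eqref{eq:quad} based at $0$. This gives
\begin{equation}
\norm{s-\lambda}^2\le2\big(f(x_0)-f(0)-\ip{\lambda}{x_0}+\delta\big)\le\norm{x_0}^2+4\delta.\label{eq:subgrad}
\end{equation}
Since $\lambda_1-\lambda_0=\frac45\big((s_0-\lambda)+(\lambda-\lambda_0)+Ay_1-x_0\big)$ and $4(4/5)^2\le3$, we obtain
\[
2\norm{x_0}^2+\norm{\lambda_1-\lambda_0}^2\le8\norm{x_0}^2+3\norm{\lambda_0-\lambda}^2+3D^2+12\delta\le3R+3D^2+12\delta.
\]
Now~\eqref{eq:orig1} follows from~\eqref{eq:orig3} and $K(K+3)\ge4$. Under the additional hypothesis, \eqref{eq:subgrad} with $s=\lambda_0$ gives $R\le5D^2+4\delta$, and~\eqref{eq:orig2} follows.
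\end{proof}

\begin{remark}
When $(y,\lambda)$ is a primal-dual optimal pair, \eqref{eq:orig1} is~\cite[Theorem~3.1]{Zhao_26a} with the constants $(9,80,15)$ lowered to $(3,11,4)$. Likewise, \eqref{eq:orig2} is~\cite[Corollary~3.1]{Zhao_26a} with $(125,24)$ lowered to $(26,7)$. The other choices of $\eta$ in~\cite[Corollary~3.2]{Zhao_26a} and the parameter searches in~\cite[Section~4]{Zhao_26a} depend on the convergence analysis only through this last bound, so their guarantees carry over.
\end{remark}

\end{document}
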